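\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\M}{\boldsymbol{\Sigma}}
\newcommand{\hM}{\hat{\boldsymbol{\Sigma}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\A}{\bo A}
\newcommand{\I}{\bo I}
\newcommand{\V}{\bo V}
\newcommand{\W}{\bo W}
\newcommand{\X}{\bo X}
\newcommand{\Y}{\bo Y}
\newcommand{\Rm}{\bo R}
\newcommand{\x}{\bo x}
\newcommand{\y}{\bo y}
\newcommand{\z}{\bo z}
\newcommand{\vv}{\bo v}
\newcommand{\hop}{\mathrm{H}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\begin{document}
\title{Worst-case convergence rate of the fixed-point algorithm for regularized $M$-estimators of scatter}
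\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ollila and Tyler (2014) compute regularized $M$-estimators of scatter by a fixed-point algorithm for which they give no rate. We determine how far their convergence result can be strengthened uniformly over all samples of size $n$ in dimension $p$. For the regularized Tyler's $M$-estimator with tuning parameter $\be<\min(1,n/p)$, the distance of the worst-case linear rate from one is found within a factor of two. It is given by the smallest eigenvalue of an explicit tridiagonal matrix, and it depends on the arithmetic of $p\be/n$. It vanishes exactly when $p\be/n$ is a fraction with denominator at most $n$, which is exactly when Ollila and Tyler's necessary and sufficient existence conditions differ. For $p\be<1$ the worst-case rate equals $p\be$. For $1\le p\be\le n-1$ some samples need order $np\be$ iterations per digit of accuracy, and between any two consecutive exceptional values in this range there is a $\be$ for which order $np\be(1+\ln p\be)$ iterations per digit suffice for all samples. Analogous two-sided bounds hold for Huber's and Student's weights when the maximal leverage of an observation is below one. For $n>p$, Tyler's original algorithm has a sample-free linear rate if and only if $n$ and $p$ are coprime.
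\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{obust} estimates of a scatter matrix are often needed when the sample size $n$ is not much larger than the dimension $p$. For this setting Ollila and Tyler \cite{OT} proposed the solution $\hM$ of
\begin{equation}\label{eq:est}
\hM=\frac{\be}{n}\sum_{i=1}^n u(\z_i^\hop\hM^{-1}\z_i)\,\z_i\z_i^\hop+\al\I ,
\end{equation}
where $\z_1,\ldots,\z_n\in\C^p$ are the observations, $u$ is a weight function and $\al,\be>0$. It is computed by iterating
\begin{equation}\label{eq:alg}
\M_{k+1}=\frac{\be}{n}\sum_{i=1}^n u(\z_i^\hop\M_k^{-1}\z_i)\,\z_i\z_i^\hop+\al\I .
\end{equation}
Convergence of \eqref{eq:alg} was studied in \cite{OT,PCQ,SBP}, and a general proof is given in \cite{YT}. For Tyler's weight $u(t)=p/t$, the existence of $\hM$ is treated in \cite{OT} through a sufficient Condition A and a necessary Condition B, which differ only in whether an inequality is strict. Since Condition A is also necessary \cite{SBP}, this difference may look unimportant. We show that it decides whether \eqref{eq:alg} has a rate of convergence that is valid for all samples.

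The linear rates that we know of depend on the data. Goes, Lerman and Nadler \cite[Lemma 1]{GLN} obtain one for the regularized Tyler's estimator when the regularization exceeds a threshold computed from the sample. Franks and Moitra \cite{FM} obtain one for Tyler's original algorithm \cite{Tyler}, with high probability under elliptical sampling. For the latter algorithm, Lerman and Zhang \cite{LZ} study samples on the boundary of the existence condition, and Holmes \cite{Holmes} finds the $1/k$ rate at such a sample and the slow linear rate at its perturbations. For the related Sinkhorn iteration, He \cite{He} proves a global bound in terms of the spectral gap of the limit. These results do not say how small the gap can be over all inputs of a given size.

In this paper we answer that question for \eqref{eq:alg}. Let $K=\sup_t tu(t)$ and $\tau=\be K/n$. Consider a class of weights that contains Tyler's, Huber's and Student's, and let $\be K<\min(n,p)$. Theorem~\ref{thm:main} shows that the worst-case rate $r_*$ satisfies
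\[
\gamma\le 1-r_*\le \gamma/(1-\tau).
\]
Here $\gamma$ is the smallest eigenvalue of a weighted path, whose weights are determined by the fractional parts of $1/\tau,2/\tau,\ldots$ The bound on the error holds from the first step and for every initial value, and the bound in the other direction comes from explicit samples. For Tyler's weight, the two sides can be brought within a factor of two for all such $\be$ (Theorem~\ref{thm:tyler}). The worst-case cost has a pole at each fraction $\tau$ with denominator at most $n$, so more shrinkage can make the algorithm arbitrarily slower.

Several ideas come from earlier work. Casazza, Fickus and Mixon \cite{CFM} used coprimality of $n$ and $p$ to keep nearly tight frames away from orthogonally split ones, and so obtained linear convergence of a gradient method. Lemma~\ref{lem:global}, and the potential in Theorem~\ref{thm:classic}, are matrix versions of He's argument \cite{He}, which bounds an iterate and its reciprocal by the same linear map. The vectors in Lemma~\ref{lem:chain} come from a greedy Schur--Horn construction of the kind used in \cite{FMPS,LM}, and the cells and transition factors in its proof also occur in ordered pivotal sampling \cite{Chauvet}. The new steps are the comparison of every sample with one path (Lemma~\ref{lem:major}) and the proof that this construction nearly attains it.

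Section~\ref{sec:prelim} defines the worst-case rate and the path. Section~\ref{sec:upper} bounds the error for all samples, and Section~\ref{sec:lower} constructs slow samples. Tyler's weight is the subject of Section~\ref{sec:tyler}, and Section~\ref{sec:ex} gives an example. The longer proofs are in the Appendix.

{\it Notations:} Hermitian matrices are compared in the Loewner order, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\{t\}$ for the fractional part of $t$ and $t_+=\max(t,0)$. Throughout, $p\ge2$ and all $\z_i\neq\bo 0$. The constructions are real, so the results hold for real data as well.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weight functions and the worst-case rate}

Let $\psi(t)=tu(t)$. We assume the following.

\begin{condition}\label{cond:u}
The function $u$ is positive on $(0,\infty)$, the supremum $K$ of $\psi$ is finite, and for $0<t<t'$,
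\[
0\le 1/u(t')-1/u(t)\le (t'-t)/K .
\]
\end{condition}

It holds for Tyler's weight ($K=p$), for Huber's weight $u(t)=b^{-1}\min(1,c^2/t)$ ($K=c^2/b$), and for Student's weights $u(t)=K/(\nu+t)$. It implies $\psi(t)\to K$ as $t\to\infty$. The number
\[
\tau=\be K/n
\]
is the {\sl maximal leverage} of an observation, and we assume $\tau<1$. For Tyler's weight, $\tau<1$ and $\be<1$ are both necessary for \eqref{eq:est} to have a solution.

A sample is {\sl admissible} if \eqref{eq:est} has a positive definite solution $\hM$. For such a sample and an initial value $\M_0>0$, put $\V_k=\hM^{-1/2}\M_k\hM^{-1/2}$ and
\[
\eps_k=\max\bigl(\lambda_{\max}(\V_k),\lambda_{\max}(\V_k^{-1})\bigr)-1 .
\]
Thus $\eps_k$ is the smallest $\eps$ with $(1+\eps)^{-1}\hM\le\M_k\le(1+\eps)\hM$. For fixed $n,p,u,\al,\be$, let
\[
\Lambda_k=\sup\,\eps_k/\eps_0,\qquad r_*=\lim_{k\to\infty}\Lambda_k^{1/k},
\]
where the supremum is over admissible samples and $\M_0\neq\hM$. The limit exists because $\Lambda_{k+l}\le\Lambda_k\Lambda_l$. We call $r_*$ the {\sl worst-case rate}. When $r_*$ is near one, $T_*=1/(1-r_*)$ is about the number of steps needed to divide the error by $e$.

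\subsection{A weighted path}

For an integer $m\ge1$ and $0<\tau<1$, let $D=\lceil m\tau\rceil$ and $\theta_d=\{d/\tau\}$, and put
\begin{equation}\label{eq:c}
c_d=\tau\theta_d(1-\theta_d)\quad(1\le d<D),\qquad c_D=D-m\tau .
\end{equation}
Let $\bo L=\bo L_m(\tau)$ be the symmetric $D\times D$ matrix with
\[
\bo f^\top\bo L\bo f=\sum_{d=1}^D c_d(f_d-f_{d+1})^2,\qquad f_{D+1}=0,
\]
and let $\gamma_m(\tau)$ be its smallest eigenvalue.

This matrix compares two partitions of the half-line, into the intervals $I_i=((i-1)\tau,i\tau]$ and into the {\sl cells} $J_d=(d-1,d]$. Let $\W=\W_m(\tau)$ be the $m\times D$ matrix whose $(i,d)$ entry is the length of $I_i\cap J_d$. Identify $\x\in\R^m$ with the function $x(t)$ that equals $x_i$ on $I_i$ and vanishes for $t>m\tau$. Then $(\W^\top\x)_d$ is the mean of $x(t)$ over $J_d$.

\begin{lemma}\label{lem:path}
a) $\W^\top\W=\tau(\I-\bo L)$. Hence the largest eigenvalue of $\W\W^\top$ is $\tau(1-\gamma_m(\tau))$, and $\gamma_m$ is continuous in $\tau$.

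b) $\gamma_m(\tau)=0$ if and only if $j\tau$ is an integer for some $1\le j\le m$. Otherwise
\begin{equation}\label{eq:green}
\frac1D\sum_{d=1}^D\frac{d^2}{c_d}\le\frac1{\gamma_m(\tau)}\le\sum_{d=1}^D\frac{d}{c_d}.
\end{equation}
\end{lemma}

\begin{proof}
a) If $d<D$ and $\theta_d\ne0$, the integer $d$ cuts one interval $I_i$ into a left and a right piece, of lengths
\begin{equation}\label{eq:ab}
a_d=\tau\theta_d,\qquad b_d=\tau(1-\theta_d).
\end{equation}
No other interval meets both $J_d$ and $J_{d+1}$, and none does if $\theta_d=0$. So $\W^\top\W$ is tridiagonal with off-diagonal entries $\tau c_d$. Its row sums are $\tau$, except for the last, which is $\tau(1-c_D)$. This proves the identity. After padding with zero columns, $\W$ is continuous in $\tau$.

b) The matrix $\bo L$ is singular exactly when some $c_d=0$. Otherwise its inverse has entries $\sum_{l\ge\max(d,d')}1/c_l$. The largest eigenvalue of the inverse lies between its Rayleigh quotient at the vector $\bo 1$ of ones and its trace.
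\end{proof}

\section{An error bound for all samples}\label{sec:upper}

For a family $\Y=(\y_i)$ of vectors, define a linear map on Hermitian matrices by
\[
\Phi(\X)=\frac1\tau\sum_i(\y_i^\hop\X\y_i)\,\y_i\y_i^\hop .
\]
It preserves the Loewner order. It is self-adjoint and positive semidefinite for the trace inner product, and its nonzero eigenvalues are those of the matrix $\bo B=(|\y_i^\hop\y_j|^2/\tau)$. Denote the largest by $r(\Y)$. Note that
\begin{equation}\label{eq:B}
\tau\,\x^\top\bo B\x=\Bigl\|\sum_i x_i\y_i\y_i^\hop\Bigr\|^2 .
\end{equation}

Given an admissible sample, let $t_i=\z_i^\hop\hM^{-1}\z_i$ and
\[
\vv_i=\frac{\hM^{-1/2}\z_i}{\sqrt{t_i}},\quad h_i=\frac{\be\psi(t_i)}{n},\quad \y_i=\sqrt{h_i}\,\vv_i .
\]
Then $\|\vv_i\|=1$ and $h_i\le\tau$. With $\Rm=\al\hM^{-1}$, equations \eqref{eq:est} and \eqref{eq:alg} become
\begin{equation}\label{eq:norm}
\I=\sum_i\y_i\y_i^\hop+\Rm,\qquad \V_{k+1}=\sum_i w_i\y_i\y_i^\hop+\Rm ,
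\end{equation}
where $w_i=u(t_is_i)/u(t_i)$ and $s_i=\vv_i^\hop\V_k^{-1}\vv_i$.

\begin{lemma}\label{lem:global}
For every initial value, $\eps_k\le\sqrt p\;r(\Y)^k\eps_0$.
\end{lemma}

\begin{proof}
Let $\chi_i=h_i/\tau=\psi(t_i)/K\le1$. By Condition~\ref{cond:u}, $1/w_i$ lies between $1$ and $1-\chi_i+\chi_is_i$. By convexity, $(1-\chi_i+\chi_is_i)^{-1}\le1-\chi_i+\chi_i/s_i$. Therefore
\[
1/w_i-1\le\chi_i(s_i-1)_+,\qquad w_i-1\le\chi_i(1/s_i-1)_+ .
\]
Suppose that $\X\ge0$ and $\V_k^{\pm1}-\I\le\X$. By the Cauchy--Schwarz inequality, $1/s_i\le\vv_i^\hop\V_k\vv_i$. So both $w_i-1$ and $1/w_i-1$ are at most $\y_i^\hop\X\y_i/\tau$, and \eqref{eq:norm} gives $\V_{k+1}-\I\le\Phi(\X)$. Next, the matrix
\[
\sum_i\begin{pmatrix}w_i&1\\1&1/w_i\end{pmatrix}\otimes\y_i\y_i^\hop+\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes\Rm
\]
is positive semidefinite, with off-diagonal blocks $\I$. Its Schur complement yields
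\begin{equation}\label{eq:inv}
\V_{k+1}^{-1}\le\sum_i w_i^{-1}\y_i\y_i^\hop+\Rm ,
\end{equation}
whence $\V_{k+1}^{-1}-\I\le\Phi(\X)$. By induction, $\V_k^{\pm1}-\I\le\eps_0\Phi^k(\I)$, and $\|\Phi^k(\I)\|\le\sqrt p\,r(\Y)^k$.
\end{proof}

Since $\Rm>0$, the row sums of $\bo B$ are less than one. Hence $r(\Y)<1$ for each admissible sample, and $\hM$ is unique. The next lemma controls $r(\Y)$ uniformly.

\begin{lemma}\label{lem:major}
Let $\y_1,\ldots,\y_n\in\C^p$ satisfy $\|\y_i\|^2\le\tau$ and $\sum_i\y_i\y_i^\hop\le\I$. Put $M=\min(n,\lceil p/\tau\rceil)$. If $x_1\ge\cdots\ge x_n\ge0$ and $\x=(x_1,\ldots,x_M)^\top$, then
\begin{equation}\label{eq:major}
\Bigl\|\sum_{i=1}^n x_i\y_i\y_i^\hop\Bigr\|\le\|\W_M^\top\x\| .
\end{equation}
Consequently $r(\Y)\le1-\gamma_M(\tau)$.
\end{lemma}

\begin{proof}
Let $\mu_1\ge\cdots\ge\mu_p\ge0$ be the eigenvalues of the matrix on the left. For $d\le p$, let $\bo P$ project onto the span of its first $d$ eigenvectors. Then
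\[
\mu_1+\cdots+\mu_d=\sum_{i=1}^n x_i\|\bo P\y_i\|^2 .
\]
The numbers $\|\bo P\y_i\|^2$ lie in $[0,\tau]$ and sum to at most $d$. Under these constraints the right side is largest when they are filled up in order, and this uses only indices $i\le M$. Thus
\[
\mu_1+\cdots+\mu_d\le\int_0^d x(t)\,dt=f_1+\cdots+f_d ,
\]
where $f_d$ is the mean of $x(t)$ over $J_d$. Summation by parts gives $\sum_d\mu_d^2\le\sum_d\mu_df_d$, and the Cauchy--Schwarz inequality gives \eqref{eq:major}.

The matrix $\bo B$ has a nonnegative leading eigenvector, which is nonincreasing after relabeling. Apply \eqref{eq:B}, \eqref{eq:major} and Lemma~\ref{lem:path}a) to it.
\end{proof}

\section{Samples with slow convergence}\label{sec:lower}

Inequality \eqref{eq:major} is nearly attained by a chain of vectors, grouped by cells, in which neighboring groups are as close to orthogonal as the arithmetic allows. The construction is in the Appendix.

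\begin{lemma}\label{lem:chain}
Suppose $j\tau$ is not an integer for $1\le j<m$. There are $\y_1,\ldots,\y_m\in\R^D$ with $\|\y_i\|^2=\tau$ such that $\sum_i\y_i\y_i^\top$ has the eigenvalues $1,\ldots,1,1-c_D$ and, for all $\x\in\R^m$,
\begin{equation}\label{eq:chain}
\tau\|\x\|^2-\Bigl\|\sum_i x_i\y_i\y_i^\top\Bigr\|^2\le\frac{\tau\|\x\|^2-\|\W_m^\top\x\|^2}{1-\tau}.
\end{equation}
In particular, $r(\Y)\ge1-\gamma_m(\tau)/(1-\tau)$.
\end{lemma}

The following lemma turns a family of vectors into data.

\begin{lemma}\label{lem:realize}
Let $\vv_1,\ldots,\vv_m\in\C^p$ be unit vectors with $\tau\sum_i\vv_i\vv_i^\hop<\I$, and let $r$ be the largest eigenvalue of $(\tau|\vv_i^\hop\vv_j|^2)$. Suppose that $m=n$, or that $m<n$ and $u$ is bounded. Then $\Lambda_k\ge r^k$. Moreover, for any fixed initial value $\M_0\le\kappa\al\I$, the supremum of $1-\lambda_{\min}(\V_k)$ over admissible samples is at least $(1-\kappa(1-r))\,r^k$.
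\end{lemma}

\begin{proof}
Choose any unit vectors $\vv_i$ for $m<i\le n$. Put $t_i=t$ for $i\le m$ and $t_i=1/t$ for $i>m$. As $t\to\infty$,
\[
\Rm_t=\I-\frac\be n\sum_{i=1}^n\psi(t_i)\vv_i\vv_i^\hop\ \to\ \Rm=\I-\tau\sum_{i=1}^m\vv_i\vv_i^\hop>0 .
\]
For large $t$, the matrix $\hM=\al\Rm_t^{-1}$ therefore solves \eqref{eq:est} for the sample $\z_i=\sqrt{t_i}\,\hM^{1/2}\vv_i$. In \eqref{eq:norm} we have $h_iw_i=\be\psi(t_is_i)/(ns_i)$. So the map $\V_k\mapsto\V_{k+1}$ converges, locally uniformly as $t\to\infty$, to
\[
G(\V)=\tau\sum_{i=1}^m\frac{\vv_i\vv_i^\hop}{\vv_i^\hop\V^{-1}\vv_i}+\Rm .
\]
Since $k$ is fixed, it suffices to treat the iterates of $G$.

Let $\Phi$ be the map associated with $\y_i=\sqrt\tau\,\vv_i$, $i\le m$. From $1/(\vv_i^\hop\V^{-1}\vv_i)\le\vv_i^\hop\V\vv_i$ we get $\I-G(\V)\ge\Phi(\I-\V)$, so $\I-\V_k\ge\Phi^k(\I-\V_0)$. A nonnegative leading eigenvector $\x$ of $\bo B$, suitably scaled, gives $\X=\sum_ix_i\y_i\y_i^\hop\ge0$ with $\tr\X=1$ and $\Phi(\X)=r\X$. Hence
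\[
\eps_k\ge1-\lambda_{\min}(\V_k)\ge\tr\bigl(\X(\I-\V_k)\bigr)\ge r^k\,\tr\bigl(\X(\I-\V_0)\bigr).
\]
For $\V_0=(1-\eta)\I$ this gives $\eps_k/\eps_0\ge(1-\eta)r^k$, and we let $\eta\downarrow0$. If instead $\M_0\le\kappa\al\I$ is fixed, then $\V_0\le\kappa\Rm$ in the limit, and $\tr(\X\Rm)=1-\tr(\X\Phi(\I))=1-r$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond:u}, $\al>0$ and $\tau<1$, and assume that $\be K<p$ or that $u$ is bounded. Let
\[
m=\min(n,\lceil p/\tau\rceil-1),\qquad M=\min(n,\lceil p/\tau\rceil),
\]
so that $m=M=n$ if $\be K<p$. Let $\delta=\min(1,\gamma_m(\tau)/(1-\tau))$. For every $k\ge1$ the following hold.
\begin{itemize}
\item[a)] $(1-\delta)^k\le\Lambda_k\le\sqrt p\,(1-\gamma_M(\tau))^k$. In particular,
\[
\gamma_M(\tau)\le1-r_*\le\gamma_m(\tau)/(1-\tau).
\]
\item[b)] For any fixed $\M_0\le\kappa\al\I$ with $\kappa\delta\le1$, the supremum of $1-\lambda_{\min}(\V_k)$ over admissible samples is at least $(1-\kappa\delta)(1-\delta)^k$.
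\end{itemize}
\end{theorem}

\begin{proof}
The upper bound on $\Lambda_k$ combines Lemmas~\ref{lem:global} and~\ref{lem:major}. For the rest, note that $m\tau<p$. Take an irrational $\tau'\in(\tau,1)$ with $m\tau'<p$. The vectors of Lemma~\ref{lem:chain} for $(m,\tau')$ fit in $\R^p$. Dividing them by $\sqrt{\tau'}$ gives unit vectors with $\tau\sum_i\vv_i\vv_i^\top\le(\tau/\tau')\I<\I$ and
\[
r\ge\frac{\tau}{\tau'}\Bigl(1-\frac{\gamma_m(\tau')}{1-\tau'}\Bigr).
\]
Apply Lemma~\ref{lem:realize}, let $\tau'\downarrow\tau$, and use the continuity of $\gamma_m$.
\end{proof}

Thus, if $\gamma_M>0$, then $\gamma_M^{-1}\ln(\sqrt p\,\eps_0/\eps)$ steps give accuracy $\eps$, and the sample enters this count only through $\eps_0$. If $\be K<p$, the constant $\gamma_n^{-1}$ is asymptotically exact as $\tau\to0$. Part b) shows that the slow behavior also occurs from a standard initial value such as $\al\I$.

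\section{Regularized Tyler's $M$-estimator}\label{sec:tyler}

Now let $u(t)=p/t$, $\al>0$ and $0<\be<\min(1,n/p)$, so that $\tau=p\be/n$. When $p>n$, one may well choose $\tau$ close to one, where the factor $1/(1-\tau)$ is large. Passing to the complementary Gram matrix removes this loss.

\begin{theorem}\label{thm:tyler}
Let $\sigma=\min(\tau,1-\tau)$ and $g=(\sigma/\tau)\,\gamma_n(\sigma)$. For the regularized Tyler's $M$-estimator, Theorem~\ref{thm:main} holds with $g$ in place of $\gamma_M(\tau)$ and $g/(1-\sigma)$ in place of $\gamma_m(\tau)/(1-\tau)$. In particular,
\[
g\le1-r_*\le2g .
\]
If $n\sigma\le1$, then $r_*=1-g$.
\end{theorem}

\begin{proof}
For $\tau\le1/2$ the inequalities are those of Theorem~\ref{thm:main}, so let $\sigma=1-\tau<1/2$. Suppose a Gram matrix $\bo H$ satisfies $0\le\bo H\le\I$ and has constant diagonal $\tau$. Then $\bo G=\I-\bo H$ satisfies $0\le\bo G\le\I$ and has constant diagonal $\sigma$. Since $\tau^2-\sigma^2=\tau-\sigma$, we have $(|H_{ij}|^2)=(|G_{ij}|^2)+(\tau-\sigma)\I$. Therefore
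\begin{equation}\label{eq:dual}
\tau(1-r_H)=\sigma(1-r_G),
\end{equation}
where $r_H$ and $r_G$ are the largest eigenvalues of $(|H_{ij}|^2/\tau)$ and $(|G_{ij}|^2/\sigma)$.

For an admissible sample, all $h_i=\tau$, so we may take $\bo H=(\y_i^\hop\y_j)$. Lemma~\ref{lem:major} in dimension $n$ gives $r_G\le1-\gamma_n(\sigma)$. Thus $r(\Y)\le1-g$, and Lemma~\ref{lem:global} applies.

Conversely, take an irrational $\tau'\in(\tau,1)$ with $n\tau'<p$, and put $\sigma'=1-\tau'$. Let $\bo G$ be the Gram matrix of the vectors of Lemma~\ref{lem:chain} for $(n,\sigma')$. It has $\lfloor n\sigma'\rfloor$ eigenvalues equal to one, so $\bo H=\I-\bo G$ has rank $\lceil n\tau'\rceil\le p$. Hence $\bo H$ is the Gram matrix of vectors in $\R^p$, and \eqref{eq:dual} gives
\[
1-r_H\le\frac{\sigma'}{\tau'}\,\frac{\gamma_n(\sigma')}{1-\sigma'} .
\]
Normalize these vectors, apply Lemma~\ref{lem:realize}, and let $\tau'\downarrow\tau$.

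Finally, if $n\sigma=1$ then $g=0$. If $n\sigma<1$ then $D=1$, and the chain consists of scalars. Its value of $r(\Y)$ is exactly $1-\gamma_n$, so the factor $1/(1-\sigma)$ is not incurred.
\end{proof}

In our notation, Conditions A and B of \cite{OT} require
\[
\tau\,\#\{i:\z_i\in\mathcal V\}<\dim\mathcal V\quad\text{and}\quad\tau\,\#\{i:\z_i\in\mathcal V\}\le\dim\mathcal V,
\]
respectively, for all subspaces with $1\le\dim\mathcal V<p$. Call $\be$ {\sl critical} if $\tau=d/j$ for integers $d\ge1$ and $1\le j\le n$.

\begin{corollary}\label{cor:dich}
The following are equivalent:
\begin{itemize}
\item[(i)] $r_*<1$;
\item[(ii)] $\be$ is not critical;
\item[(iii)] Conditions A and B hold for the same samples of size $n$.
\end{itemize}
If $\be$ is critical, then for every $\M_0$ and every $k\ge1$, the condition number of $\V_k$ is unbounded over admissible samples in general position.
\end{corollary}

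\begin{proof}
Theorem~\ref{thm:tyler} and Lemma~\ref{lem:path}b) show that (i) and (ii) are equivalent. Under (ii), equality in Condition B is impossible, so (iii) holds.

Now let $j\tau=d$ with $j\le n$, and note that $d\le p\be<p$. Place $j$ generic points in a subspace of dimension $d$ and the other points generically in $\C^p$. Condition A fails. A proper subspace containing $N_1$ points of the first kind and $N_2$ of the second has dimension at least $\min(N_1,d)+N_2\ge\tau(N_1+N_2)$. So Condition B holds, and (iii) fails.

For critical $\be$ we have $\delta=0$, and Theorem~\ref{thm:main}b) makes $\lambda_{\min}(\V_k)$ arbitrarily small. On the other hand, $\V_k\ge\Rm$ and $\tr\Rm=p(1-\be)$, so $\lambda_{\max}(\V_k)\ge1-\be$. The derivative of $\V_k\mapsto\V_{k+1}$ at $\I$ is $\Phi$, whose norm is less than one. By the implicit function theorem, the admissible samples form an open set on which $\hM$ is continuous. We may therefore perturb the sample into general position.
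\end{proof}

So at a critical value no fixed number of steps approximates even the shape of $\hM$. The next corollary, proved in the Appendix, describes the cost at the other values.

\begin{corollary}\label{cor:size}
For the regularized Tyler's $M$-estimator:
\begin{itemize}
\item[a)] If $p\be<1$, then $r_*=p\be$.
\item[b)] If $1\le p\be\le n-1$, then $T_*\ge np\be/4$.
\item[c)] Between any two consecutive critical values in the range of b), there is a $\be$ with $T_*\le18\,np\be(1+\ln p\be)$.
\item[d)] For every critical $\be_0\neq\be$, $T_*\ge(1-\tau)/|1-\be/\be_0|$.
\end{itemize}
\end{corollary}

Parts a) and b) show a transition at $\be=1/p$, which is also the value below which \cite[Theorem 2]{OT} needs no condition on the sample. Below it the cost does not depend on $n$. From there up to $(n-1)/p$, no choice of $\be$ avoids a cost proportional to $n$. In c), one takes for $\tau$ the mediant of the two neighboring fractions. Moving $\be$ there from any other point of the open interval does not change which samples satisfy Condition A.

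\subsection{The non-regularized case}

Let $\al=0$, $\be=1$ and $n>p$, so that \eqref{eq:alg} is Tyler's original algorithm and $\tau=p/n$. Only the shape of $\hM$ is defined. Following \cite{He}, we measure the error by
\[
\Psi_k=p^{-2}\,\tr(\V_k^2)\,\tr(\V_k^{-2})-1 .
\]
It is nonnegative, is unchanged by rescaling, and vanishes only when $\M_k\propto\hM$. Let $\Lambda_k^\circ$ be the supremum of $\Psi_k/\Psi_0$ over samples whose solution exists and is unique up to scale, and over $\M_0\not\propto\hM$. Here $D=p$ and $c_D=0$, so $\bo L_n(\tau)\bo 1=\bo 0$. Let $\gamma^\circ$ be the second smallest eigenvalue of $\bo L_n(\tau)$.

\begin{theorem}\label{thm:classic}
For $n>p$ and $k\ge1$,
\[
\Bigl(1-\frac{\gamma^\circ}{1-\tau}\Bigr)_+^{2k}\le\Lambda_k^\circ\le\Bigl(1-\frac{\gamma^\circ}{2}\Bigr)^k .
\]
Moreover, $\gamma^\circ>0$ if and only if $\gcd(n,p)=1$, and in that case
\[
np/3\le1/\gamma^\circ\le2np(1+\ln p).
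\]
\end{theorem}

The absence of a uniform rate when $\gcd(n,p)>1$ reflects the slowdown analyzed in \cite{Holmes}, and we include a short proof for completeness. The new part is the pair of bounds in the coprime case.

\section{Numerical example}\label{sec:ex}

Take Tyler's weight with $n=p=2$, so that $\tau=\be$ and the only critical value is $1/2$. Let $\z_{1,2}=(1,\pm\eta)^\top$ with $\eta=10^{-6}$, and let $\M_0=\al\I$. Then $\M_k=\al\I+\omega_k\,\mathrm{diag}(1,\eta^2)$, where $\omega_0=0$ and
\[
\omega_{k+1}=2\be\Bigl(\frac1{\al+\omega_k}+\frac{\eta^2}{\al+\eta^2\omega_k}\Bigr)^{-1}.
\]
The limit $\omega$ solves
\[
\frac{\omega}{\al+\omega}+\frac{\eta^2\omega}{\al+\eta^2\omega}=2\be ,
\]
and $\eps_0=\omega/\al$. The following counts are consequences of the bounds above, and involve no simulation.
\begin{itemize}
\item For $\be=1/4$, we have $g=1/2$ and $\omega\le\al$. Hence $\eps_k\le10^{-6}$ after $21$ steps.
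\item For $\be=3/4$, we have $g=1/6$ and $\omega\le3\al/\eta^2$. Hence $\eps_k\le10^{-6}$ after $236$ steps.
\item For $\be=1/2$, we have $\omega=\al/\eta$ and $\omega_k\le k\al$. Hence $\eps_k>1$ for all $k<500\,000$.
\end{itemize}
Round values of $\be$ are often critical. For the sizes $p=12$ and $n=24$ used in \cite{OT}, all of $\be=0.1,0.2,\ldots,0.9$ are.

\section{Conclusions}

When $\be K<\min(n,p)$ and Condition~\ref{cond:u} holds, the convergence of the fixed-point algorithm can be strengthened to a sample-free linear rate exactly when $\be K/n$ is not a fraction with denominator at most $n$. The best such rate is governed by the path \eqref{eq:c}, and for Tyler's weight its distance from one is determined within a factor of two. These are worst-case statements, and they are compatible with the fast convergence proved for random samples in \cite{GLN,FM}. We have not treated bounded weights with $\tau\ge1$. For weights other than Tyler's, the factor $1/(1-\tau)$ remains between our bounds.

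\appendix

\section*{Proof of Lemma~\ref{lem:chain}}

\begin{proof}
{\it Construction.} For $d<D$, the numbers $a_d,b_d$ in \eqref{eq:ab} are positive and sum to $\tau$. Put
\[
q_d=\frac{a_db_d}{(1-a_d)(1-b_d)}=\frac{a_db_d}{1-\tau+a_db_d}\in(0,1).
\]
Let $\bo e_1,\ldots,\bo e_D$ be the standard basis, and let $\bPi_d$ project onto the span of $\bo e_1,\ldots,\bo e_d$. Define unit vectors by
\[
\bxi_1=\bo e_1,\qquad\bxi_{d+1}=\sqrt{q_d}\,\bxi_d+\sqrt{1-q_d}\,\bo e_{d+1}.
\]
If $1\le j\le m$ and $j\tau\in J_d$, put $\phi_j=j\tau-(d-1)$ and
\[
\A_j=\bPi_d-(1-\phi_j)\bxi_d\bxi_d^\top .
\]
Put $\A_0=\bo 0$, which is the same formula with $d=1$ and $\phi_0=0$. Note that $\tr\A_j=j\tau$.

If $j=1$, or if $(j-1)\tau$ and $j\tau$ lie in the same cell $J_d$, then $\A_j-\A_{j-1}=\tau\bxi_d\bxi_d^\top$. Otherwise $I_j$ contains an integer $d$ in its interior, and
\[
\A_j-\A_{j-1}=a_d\bxi_d\bxi_d^\top+\bo e_{d+1}\bo e_{d+1}^\top-(1-b_d)\bxi_{d+1}\bxi_{d+1}^\top .
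\]
This matrix acts on the span of the orthonormal pair $\bxi_d,\bo e_{d+1}$. There it has trace $\tau$ and determinant
\[
a_d\bigl[1-(1-b_d)(q_d/a_d+1-q_d)\bigr]=0 .
\]
In both cases, then, $\A_j-\A_{j-1}=\y_j\y_j^\top$ for a vector with $\|\y_j\|^2=\tau$. The sum $\A_m=\I-c_D\bxi_D\bxi_D^\top$ has the stated eigenvalues.

{\it The quadratic form.} Let $E$ be the left side of \eqref{eq:chain}, and let $S$ be the numerator on the right. Put $\Delta_j=x_j-x_{j+1}$, with $x_{m+1}=0$. Then $\sum_ix_i\y_i\y_i^\top=\sum_j\Delta_j\A_j$ and $\|\x\|^2=\sum_{j,l}\Delta_j\Delta_l\min(j,l)$, so
\[
E=\sum_{j,l}\Delta_j\Delta_l\,\tr\bigl(\A_{\min(j,l)}(\I-\A_{\max(j,l)})\bigr).
\]
Let $j\le l$, $j\tau\in J_d$ and $l\tau\in J_{d'}$. We have
\[
\I-\A_l=\I-\bPi_{d'}+(1-\phi_l)\bxi_{d'}\bxi_{d'}^\top .
\]
Also $\A_j=\bPi_d\A_j\bPi_d$ and $\bPi_d\bxi_{d'}=(q_d\cdots q_{d'-1})^{1/2}\bxi_d$, where an empty product is one. Therefore
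\begin{equation}\label{eq:cov}
\tr\bigl(\A_j(\I-\A_l)\bigr)=\phi_j(1-\phi_l)\,q_d\cdots q_{d'-1}.
\end{equation}

Let $f_d$ be the mean of $x(t)$ over $J_d$. Then
\[
S=\sum_{d=1}^D\int_{J_d}(x(t)-f_d)^2dt .
\]
On $J_d$, the function $x(t)$ equals a constant plus $\sum_{j:\,j\tau\in J_d}\Delta_j1_{t\le j\tau}$. For $j\le l$, two of these indicators have covariance $\phi_j(1-\phi_l)$ on $J_d$. So the terms of $E$ with $d=d'$ add up to $S$. Define
\[
U_d=\sum_{j:\,j\tau\in J_d}\Delta_j\phi_j,\qquad U'_d=\sum_{j:\,j\tau\in J_d}\Delta_j(1-\phi_j),
\]
and $Q_{de}=q_d\cdots q_e$. Then \eqref{eq:cov} gives
\[
E=S+2\sum_{d\le e<D}Q_{de}U_dU'_{e+1}.
\]
For $d<D$, the function $x(t)-f_d$ equals $-U_d$ on the final piece of $J_d$, of length $a_d$. For $d>1$, it equals $U'_d$ on the initial piece of $J_d$, of length $b_{d-1}$. The two pieces are disjoint because $\tau<1$. Hence
\begin{equation}\label{eq:S}
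S\ge\sum_{d<D}\bigl(a_dU_d^2+b_d(U'_{d+1})^2\bigr).
\end{equation}

{\it The cross terms.} We claim that
\begin{equation}\label{eq:schur}
\sum_{e=d}^{D-1}\frac{Q_{de}}{b_e}\le\frac{\tau}{1-\tau},\qquad\sum_{d=1}^{e}\frac{Q_{de}}{a_d}\le\frac{\tau}{1-\tau}.
\end{equation}
The first sum $F_d$ satisfies $F_d=q_d(1/b_d+F_{d+1})$ and $F_D=0$. If $F_{d+1}\le\tau/(1-\tau)$, then $a_d\le\tau$ gives
\[
F_d\le\frac{a_d(1-\tau)+\tau a_db_d}{(1-\tau)(1-\tau+a_db_d)}\le\frac{\tau}{1-\tau}.
\]
The second bound follows by the same induction, run upward with $a$ and $b$ exchanged. Now use
\[
2U_dU'_{e+1}\le\frac{a_d}{b_e}U_d^2+\frac{b_e}{a_d}(U'_{e+1})^2 .
\]
Together with \eqref{eq:schur} and \eqref{eq:S}, this gives $E-S\le S\tau/(1-\tau)$, which is \eqref{eq:chain}. For the last assertion, take for $\x$ a leading eigenvector of $\W\W^\top$ and use Lemma~\ref{lem:path}a).
\end{proof}

\section*{Proof of Corollary~\ref{cor:size}}

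\begin{proof}
In b) and c), the quantities $D$, $\theta_d$ and $c_d$ refer to $(n,\sigma)$.

a) Here $n\sigma<1$, so $r_*=1-g$ and $g=(\sigma/\tau)(1-n\sigma)$. If $\tau\le1/2$, then $g=1-p\be$. If $\tau>1/2$, then $n=1$, and again $g=1-\tau=1-p\be$.

b) We have $n\sigma\ge1$, and we may assume that $\be$ is not critical. Then $D\ge2$, and $c_d\le\sigma/4$ for $d<D$. By \eqref{eq:green},
\[
\frac1{\gamma_n(\sigma)}\ge\frac{2(D-1)(2D-1)}{3\sigma}\ge\frac{D^2}{2\sigma}\ge\frac{n^2\sigma}{2}.
\]
Thus $T_*\ge1/(2g)\ge n^2\tau/4=np\be/4$.

c) The two values of $\tau$ are neighbors in the Farey series of order $n$. Their mediant lies between them and has a reduced denominator $N$ with $n<N\le2n$ \cite[Ch.~III]{HW}. Take $\tau$ equal to the mediant, so that $\sigma=h/N$ with $\gcd(h,N)=1$. For $d<D$ we have $d<n\sigma<h$. So the numbers $\theta_d=\{dN/h\}$ are distinct nonzero multiples of $1/h$, and
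\begin{equation}\label{eq:harm}
\sum_{d<D}\frac1{c_d}\le\frac1\sigma\sum_{j=1}^{h-1}\Bigl(\frac hj+\frac h{h-j}\Bigr)\le2N(1+\ln h).
\end{equation}
Also $c_D\ge1/N$, $D\le2n\sigma$ and $h\le2n\sigma\le2p\be$. Now \eqref{eq:green} gives
\[
T_*\le\frac1g\le\frac\tau\sigma DN(3+2\ln h)\le4np\be\bigl(3+2\ln(2p\be)\bigr),
\]
which is at most $18\,np\be(1+\ln p\be)$.

d) Use the path for $(n,\tau)$. Write $p\be_0/n=d/j$ with $j\le n$, so that $\be/\be_0=j\tau/d$. If $d<D$, the indicator of $1,\ldots,d$ is a test vector giving $\gamma_n(\tau)\le c_d/d\le|d-j\tau|/d$. If $d\ge D$, the vector $\bo 1$ gives $\gamma_n(\tau)\le1-n\tau/D\le1-j\tau/d$. Apply Theorem~\ref{thm:main}a).
\end{proof}

\section*{Proof of Theorem~\ref{thm:classic}}

\begin{proof}
Here $\Rm=\bo 0$, $\sum_i\y_i\y_i^\hop=\I$ and $\|\y_i\|^2=\tau$. So $\Phi(\I)=\I$, and $\bo B$ is doubly stochastic. Let $r$ be the norm of $\Phi$ on matrices of trace zero. It equals the largest eigenvalue of $\bo B$ on $\bo 1^\perp$.

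{\it Upper bound.} Let $\x\perp\bo 1$ be nonincreasing. Adding a constant $\kappa$ to its entries increases the squares of both sides of \eqref{eq:major} by $p\kappa^2$. So \eqref{eq:major} holds for $\x$, although it has negative entries. Since $\W\W^\top\bo 1=\tau\bo 1$, Lemma~\ref{lem:path}a) gives $r\le1-\gamma^\circ$.

We now follow \cite{He}. Write $\langle\X\rangle=\tr(\X)/p$ and $\V=\V_k$. From $w_i=1/s_i\le\vv_i^\hop\V\vv_i$ and \eqref{eq:inv}, we have $0<\V_{k+1}^{\pm1}\le\Phi(\V^{\pm1})$. Therefore
\[
\langle\V_{k+1}^{\pm2}\rangle\le r^2\langle\V^{\pm2}\rangle+(1-r^2)\langle\V^{\pm1}\rangle^2 .
\]
Multiplying these two bounds, and using $\langle\V^{\pm2}\rangle\ge\langle\V^{\pm1}\rangle^2$, gives
\[
1+\Psi_{k+1}\le r^2(1+\Psi_k)+(1-r^2)\langle\V\rangle^2\langle\V^{-1}\rangle^2 .
\]
Let $\zeta$ be the ratio of two eigenvalues of $\V$, drawn independently and uniformly. Then $\langle\V\rangle\langle\V^{-1}\rangle$ is the mean of $(\zeta+\zeta^{-1})/2$. By Jensen's inequality, its square is at most $1+\Psi_k/2$. Hence
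\[
\Psi_{k+1}\le\tfrac12(1+r^2)\Psi_k\le(1-\gamma^\circ/2)\Psi_k .
\]
The first inequality also shows that the solution is unique up to scale whenever $r<1$.

{\it Size of $\gamma^\circ$.} We have $\gamma^\circ>0$ exactly when $\theta_d=\{dn/p\}$ is nonzero for all $1\le d<p$, that is, when $\gcd(n,p)=1$. In that case the $\theta_d$ are a permutation of $1/p,\ldots,(p-1)/p$. As in \eqref{eq:harm}, $\sum_{d<p}1/c_d\le2n(1+\ln p)$. For $\bo f\perp\bo 1$, the Cauchy--Schwarz inequality gives
\[
\|\bo f\|^2\le\sum_d(f_d-f_p)^2\le p\Bigl(\sum_{d<p}\frac1{c_d}\Bigr)\bo f^\top\bo L\bo f .
\]
This is the upper bound on $1/\gamma^\circ$. The test vector $f_d=d-(p+1)/2$, together with $c_d\le\tau/4$, gives $1/\gamma^\circ\ge n(p+1)/3$.

{\it Lower bound.} Let $\X\ne\bo 0$ be of trace zero with $\Phi(\X)=r\X$, and let $\V_0=\I+\eta\X$. Then $\V_k=\I+\eta r^k\X+O(\eta^2)$ and $\Psi_k=4\eta^2r^{2k}\langle\X^2\rangle+O(\eta^3)$. So $\Lambda_k^\circ\ge r^{2k}$ for every sample with $r<1$.

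If $\gcd(n,p)=1$, take as sample the vectors of Lemma~\ref{lem:chain} with $m=n$. Then $\hM=\I$ and $r\le1-\gamma^\circ<1$. Applying \eqref{eq:chain} to a leading eigenvector of $\W\W^\top$ on $\bo 1^\perp$ gives $r\ge1-\gamma^\circ/(1-\tau)$.

If $\gcd(n,p)=l>1$, place $l$ copies of the chain for $(n/l,p/l)$ in mutually orthogonal subspaces. Then $\bo B$ has $l$ irreducible blocks, each of size at least two. Take vectors $\y,\y'$ from two different blocks, and replace them by $\y\cos\eta+\y'\sin\eta$ and $\y'\cos\eta-\y\sin\eta$. This preserves the norms and the sum $\sum_i\y_i\y_i^\top$, and for small $\eta\neq0$ it merges the two blocks into one irreducible block. After $l-1$ such steps $\bo B$ is irreducible, so $r<1$. As the angles tend to zero, $r\to1$. Hence $\Lambda_k^\circ=1$.
\end{proof}

\end{document}
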